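# Exact Recovery of Community Structures Using Node2vec with Any Window, Down to Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix factorization form of DeepWalk and node2vec embeds a graph by the leading eigenvectors of the entrywise logarithm of a co-occurrence matrix. Zhang and Tang proved that this embedding recovers every community label of a stochastic blockmodel, provided that the walk is the simple random walk, the degrees grow polynomially, and the context window starts late enough. We remove all three restrictions. For every fixed window and all fixed node2vec parameters $p,q$, we prove a row-wise error bound, and exact recovery under an explicit identifiability condition, once the average degree exceeds a constant multiple of $\log n$. At logarithmic degree we determine the sharp threshold of the method. It does not depend on the window or on $p,q$, and for the balanced planted partition model it equals the information-theoretic threshold.

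## 1 Introduction

Community detection is often carried out by placing the vertices of a network in a Euclidean space and clustering the resulting points. DeepWalk [2] and node2vec [3] choose the points according to how often two vertices occur between $t_L$ and $t_U$ steps apart along a random walk. Following Levy and Goldberg [4], Qiu et al. [5] interpreted both methods as factorizing a matrix of pointwise mutual information.

Zhang and Tang [1] analyzed this factorization for stochastic blockmodels (SBMs) with $n$ vertices and edge probabilities of order $\rho_n\gtrsim n^{-\beta}$, $\beta<1$. They treat the simple random walk, $p=q=1$. Their Theorem 4 and Remark 6 give exact recovery if $t_L\ge2$ and $\beta<1/2$, or if $\beta<(t_L-2)/t_L$. They conjecture that the last condition is not necessary, and they leave general $p,q$ open.

Barot, Bhamidi and Dhara [6] recover all but $o(\sqrt n)$ labels under related conditions. For nearly non-backtracking walks they need only that $n^{t_L-1}\rho_n^{t_L}$ exceed a power of $\log n$. When $n^{t_U-1}\rho_n^{t_U}\to0$, they show that the matrix is far from its usual population counterpart, which they read as evidence that the method may fail. Neither paper covers the default choice $t_L=1$ or degrees of order $n^{o(1)}$.

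Other work concerns different estimators or weaker notions of recovery. Davison, Morgan and Ward [7] prove weak consistency for minimizers of the node2vec loss, and Harker and Bhaskara [8] study gradient descent for DeepWalk. Kojaku et al. [9] discuss detectability after linearizing the logarithm.

For adjacency and Laplacian matrices, row-wise bounds and sharp results at logarithmic degree are known [10]–[13]. Weak recovery from another nonlinear function of walk counts, the graph power, is proved in [14].

### 1.1 Contributions of the current paper

We keep the estimator of [1], with a standard convention for $\log 0$.

1. Theorem 3 gives exact recovery for all windows $1\le t_L\le t_U$, all $p,q>0$, and $n\rho_n\ge C\log n$, under an identifiability condition that Proposition 1 verifies. This proves the conjecture of [1] and covers the regime in which [6] suspected failure.
2. The row-wise error is $O(\log^{1/2}n/(n\rho_n^{1/2}))$, apart from logarithmic factors in one narrow range of degrees. For sparse graphs, [1] obtains this rate only when $\beta<(t_L-3)/(t_L-1)$.
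3. Theorem 4 gives the sharp threshold when $n\rho_n=\log n$.

The proofs in [1], [6] show that individual entries of the matrix concentrate, which is false in much of our range. We show instead that one edge has little effect on each row. The logarithm does not spoil this, because a nonzero co-occurrence cannot be very small.

A matrix martingale inequality [15] then gives concentration in spectral norm. Controlling a nonlinear random matrix through changes of one coordinate is the idea behind the matrix Efron–Stein inequalities [16], and our treatment of atypical degrees is in the spirit of [17]. To pass to rows of eigenvectors we adapt the leave-one-out method of [10].

Section 2 defines the model and estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

### 1.2 Notation

The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{2\to\infty}$ are the spectral norm, Frobenius norm, largest absolute row sum, largest absolute entry and largest Euclidean row norm. Transposition is $\top$, and $\mathbb O_d$ is the orthogonal group. Eigenvalues are ordered by magnitude. A *path* is a walk with no repeated vertex.

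Constants $c,C$ may depend on all fixed parameters, including the limits in Assumption 1, but not on $n$. We always take $n$ sufficiently large.

## 2 Summary of node2vec and SBM

### 2.1 Node2vec walks

Let $A=(a_{ij})$ be the adjacency matrix of a simple graph on $[n]$, with $|A|=\sum_{ij}a_{ij}$. Fix $p,q\in(0,\infty)$ and integers $1\le t_L\le t_U<L$, and write $T=t_U$. Put $\alpha(u,w)=1/p$ if $u=w$, $\alpha(u,w)=1$ if $a_{uw}=1$, and $\alpha(u,w)=1/q$ otherwise.

The walk starts from a uniform directed edge. It follows a given walk $\omega=(v_1,\dots,v_L)$ of the graph with probability
$$
W(\omega)=\frac1{|A|}\prod_{k=2}^{L-1}\frac{\alpha(v_{k-1},v_{k+1})}{z(v_{k-1},v_k)},\qquad z(u,v)=\sum_w a_{vw}\alpha(u,w).
$$

As in [1], [6], we let the number of sampled walks tend to infinity. With $\mathcal I=\{(k,k')\in[L]^2:t_L\le|k-k'|\le T\}$, the co-occurrence frequencies and their normalization are
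$$
S_{ij}=\frac1{|\mathcal I|}\sum_{(k,k')\in\mathcal I}W(v_k=i,\,v_{k'}=j),\qquad S_i=\sum_jS_{ij},\qquad R_{ij}=\frac{S_{ij}}{S_iS_j}.
$$
We set $R_{ij}=0$ if $i$ or $j$ is isolated. For $p=q=1$, with $D_A$ the diagonal matrix of degrees,
$$
R=|A|\sum_{t=t_L}^Tw_tD_A^{-1}(AD_A^{-1})^t,\qquad w_t=\frac{2(L-t)}{|\mathcal I|}.\tag{2.1}
$$

### 2.2 Stochastic blockmodel

Fix $K\ge2$ and a symmetric $K\times K$ matrix $B$ with positive entries. Vertex $i$ has label $\tau(i)$, block $a$ has $n_a$ vertices, and $Z\in\{0,1\}^{n\times K}$ is the membership matrix. For $i<j$ the $a_{ij}$ are independent Bernoulli variables with means $P_{ij}$, where $P=\rho_nZBZ^\top$ and $\rho_n\le1$. Put
$$
\Delta=n\rho_n,\qquad \mu_t=\Delta^t/n,\qquad \mu=\mu_T .
$$
The expected number of paths of length $t$ between two vertices is of order $\mu_t$.

**Assumption 1.** We have $\Delta\ge\log n$, $n_a/n\to\pi_a>0$ for each $a$, and $\mu_t\to m_t\in[0,\infty]$ for $1\le t\le T$.

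The limits $m_t$ always exist along subsequences. At most one of them is finite and positive, and $m_1=\lim\rho_n$. Assumption 1 is in force throughout. We write
$$
\Pi=\operatorname{diag}(\pi),\quad \delta_a=\sum_b\pi_bB_{ab},\quad \bar\delta=\sum_a\pi_a\delta_a,\quad Q_{ab}=\frac{\pi_bB_{ab}}{\delta_a},\quad \sigma_a=\frac{\pi_a\delta_a}{\bar\delta}.
$$
The transition matrix $Q$ is reversible with respect to $\sigma$.

### 2.3 Node2vec and matrix factorization

Fix the negative sampling ratio $\kappa>0$ and a level $\epsilon\ge0$. Let $f_\epsilon(0)=0$ and $f_\epsilon(x)=\log(x/\kappa)$ for positive $x\ge\epsilon$, with linear interpolation on $[0,\epsilon]$. The matrix to be factorized is
$$
M=\big(f_\epsilon(R_{ij})\big)_{i,j\in[n]}.
$$

For $\epsilon=0$ this is the matrix of [1] whenever that matrix is defined, up to a normalizing constant that can be absorbed into $\kappa$. Undefined entries are set to zero, as in [6]. For $\epsilon=\kappa$ it is the truncated logarithm of NetMF [5].

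The embedding $\hat U\in\mathbb R^{n\times d}$ consists of the $d$ leading eigenvectors of $M$. As in [1], $K$ and the appropriate $d$ are taken as known. By *clustering* we mean choosing $K$ centers whose $K$-means or $K$-medians cost is within a fixed factor of the optimum, and assigning each row of $\hat U$ to its nearest center.

## 3 Theoretical analysis

### 3.1 Concentration of $M$

For $i\ne j$, symmetry shows that $\mathbb EM_{ij}$ depends only on $\tau(i),\tau(j)$. Define
$$
s_n=n\mu\log(1+1/\mu),\qquad (\Xi_n)_{\tau(i)\tau(j)}=\frac n{s_n}\,\mathbb EM_{ij}\quad(i\neq j),\qquad \bar M=\frac{s_n}n\,Z\Xi_nZ^\top .
$$

Let $C_2$ be a large constant. Put $\ell_n=\log^2n$ if $\epsilon=0$, $m_T=\infty$ and $\mu<C_2\log n$. Put $\ell_n=1$ in every other case. The first case requires $n^{1/T}\le\Delta\le(C_2n\log n)^{1/T}$.

**Theorem 1.** *There are constants $C_1,C$ such that if $\Delta\ge C_1\log n$, then with probability $1-O(n^{-10})$,*
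$$
\|M-\bar M\|+\|(M-\bar M)Z\|_{\max}\le C\ell_ns_n\sqrt{\frac{\log n}{\Delta}} .
$$
*Moreover, each entry of $(M-\bar M)Z$ has second moment at most $C\ell_n^2s_n^2/\Delta$.*

The next result identifies the signal. For a label sequence $\mathbf c=(c_0,\dots,c_t)$, put $\nu(\mathbf c)=\prod_{k=1}^tB_{c_{k-1}c_k}\prod_{k=1}^{t-1}\pi_{c_k}$.

**Theorem 2.** *If $\Delta\ge C_1\log n$, then $\Xi_n$ converges to the following matrix $\Xi$.*

*(i) If $m_T=0$, then $\Xi=B(\Pi B)^{T-1}$.*

*(ii) If $m_T>0$, then $\Xi_{ab}=\mathbb Ef_\epsilon(Y_{ab})/\lim(s_n/n)$. When $m_1=0$, we have $Y_{ab}=\sum_{t=t_L}^Tw_tY^{(t)}_{ab}$ with*
$$
Y^{(t)}_{ab}=\begin{cases}0,&m_t=0,\\[2pt] \dfrac{\bar\delta}{m_t}\displaystyle\sum_{\mathbf c:\,c_0=a,\,c_t=b}\frac{N_{\mathbf c}}{\delta_{c_0}\cdots\delta_{c_t}},&0<m_t<\infty,\\[2pt] (Q^t)_{ab}/\sigma_b,&m_t=\infty,\end{cases}
$$
*where the $N_{\mathbf c}$ are independent Poisson variables with means $m_t\nu(\mathbf c)$. When $m_1>0$, $Y_{ab}$ is the two-valued variable defined in (B.2).*

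**Remark 1.** The target $M_0$ of [1], [6] is obtained by replacing $A$ with $P$ before taking logarithms. Theorem 2 shows why this is unsuitable in sparse graphs: walk lengths with $m_t=0$ drop out of the logarithm, and for $m_T=0$ even the scale changes. Thus $M$ can be far from $M_0$ and still close to an informative block matrix. Note also that $\Xi$ does not depend on $p,q$ when $\rho_n\to0$.

**Proposition 1.** *Let $\epsilon=0$. Part (a) holds for every $\epsilon$.*

*(a) If $m_T=0$, then $\Xi$ has distinct rows if and only if $B$ does.*

*(b) Suppose that $m_T=\infty$, that $m_t\in\{0,\infty\}$ for $t_L\le t\le T$, and that $m_1=0$ or $q=1$. Then $\Xi$ has distinct rows if and only if no two rows of $B$ are proportional.*

*(c) In every remaining case, exactly one $m_s$ is finite and positive. If no two rows of $B$ are proportional, then $\Xi$ has distinct rows except at isolated values of $m_s$.*

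Exceptions in (c) do occur. If $T=q=1$ and all $\delta_a$ equal $\delta$, then $\Xi=0$ when $\kappa m_1\delta=1$.

### 3.2 Subspace perturbations and exact recovery

**Theorem 3.** *Fix any $p,q>0$ and $1\le t_L\le t_U<L$. Suppose that $d=\operatorname{rank}\Xi\ge1$, and let $U$ consist of the $d$ leading eigenvectors of $\bar M$. There are constants $C_1,C$ such that if $n\rho_n\ge C_1\log n$, then*
$$
\mathbb E\min_{O\in\mathbb O_d}\|\hat UO-U\|_F^2\le\frac{C\ell_n^2}{n\rho_n},
$$
*and with probability $1-O(n^{-9})$,*
$$
\min_{O\in\mathbb O_d}\|\hat UO-U\|_{2\to\infty}\le C\ell_n^2\,\frac{\log^{1/2}n}{n\rho_n^{1/2}} .
$$
*If $\Xi$ has distinct rows, then with probability $1-O(n^{-9})$ clustering recovers every label, up to a permutation.*

For example, let $\epsilon=0$ and suppose that no two rows of $B$ are proportional. Exact recovery then holds whenever $\log n\ll n\rho_n=n^{o(1)}$. It also holds for $\rho_n=c_0n^{-\beta}$ with any $\beta\in(0,1)$. Here isolated values of $c_0$ need to be excluded only if $1/(1-\beta)$ is an integer in $[t_L,t_U]$.

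**Remark 2.** The hypotheses of [1, Theorem 4 and Remark 6] fall under Proposition 1(b), with $m_{t_L}=\infty$ and $\ell_n=1$. There $\Xi$ is the limiting block matrix of $M_0$. The condition on $B$ is needed in that setting too, because proportional rows of $B$ give equal rows of $M_0$. If $d=K$, our $U$ and the $U$ of [1] agree up to rotation, since both span the column space of $Z$.

**Remark 3.** When $\mu\ge C_2\log n$, Lemma A1 shows that all $R_{ij}$ are positive with high probability, so no convention for $\log0$ is involved. Theorem 3 therefore covers the unmodified estimator of [1] for every $t_L\ge1$ and every $\beta<1-1/t_U$. For $\rho_n\asymp n^{-\beta}$ with $\beta>1-1/t_U$, most entries of $R$ vanish and that estimator is undefined.

### 3.3 The sharp threshold at logarithmic degree

Let $\tilde B=\Pi^{1/2}B\Pi^{1/2}$, with pseudoinverse $\tilde B^+$, and put $\|x\|_*=\|\tilde B^+\Pi^{-1/2}x\|$. Let $\bar x_a=(\pi_cB_{ac})_{c\in[K]}$, and define
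$$
I_a(x)=\sum_c\Big(x_c\log\frac{x_c}{\bar x_{ac}}-x_c+\bar x_{ac}\Big),
$$
$$
J=\min_{a\ne b}\ \inf\big\{I_a(x):x\in[0,\infty)^K,\ \|x-\bar x_b\|_*\le\|x-\bar x_a\|_*\big\}.
$$

**Theorem 4.** *Let $\rho_n=\log n/n$ and $d=\operatorname{rank}B$. Suppose that $B$ has distinct rows and $\min_a\delta_a>1$. For every fixed $p,q,t_L,t_U,L,\kappa,\epsilon$, the probability that clustering recovers every label tends to $1$ if $J>1$, and to $0$ if $J<1$.*

The condition $\min_a\delta_a>1$ places the graph above the connectivity threshold.

**Corollary 1.** *Let $\rho_n=\log n/n$ and $\pi_a=1/K$. Let $B$ have diagonal entries $b_{\rm in}$ and off-diagonal entries $b_{\rm out}$. If*
$$
\big|\sqrt{b_{\rm in}}-\sqrt{b_{\rm out}}\big|>\sqrt K,
$$
*then clustering with $d=K$ recovers every label with probability tending to one.*

Under the reverse strict inequality, no method achieves exact recovery of uniformly random labels [18], [19]. The factorization thus attains the information-theoretic threshold without a refinement step.

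## 4 Discussion

Exact recovery by the node2vec factorization does not require a window tuned to the sparsity of the graph. Several questions remain.

1. Our constants depend on $L,p,q$. Growing windows, and the choice $p=p_n\to\infty$ of [6], are not covered.
2. We do not extend the remark of [1] on degree-corrected models. Our centering uses exchangeability within blocks.
3. We expect that the factor $\ell_n$ can be removed. A normal approximation for the rows, asked for in [1], is not addressed here.

## References

[1] Y. Zhang and M. Tang, "Exact recovery of community structures using DeepWalk and node2vec," arXiv:2101.07354.

[2] B. Perozzi, R. Al-Rfou and S. Skiena, "DeepWalk: Online learning of social representations," *KDD*, 2014.

[3] A. Grover and J. Leskovec, "node2vec: Scalable feature learning for networks," *KDD*, 2016.

[4] O. Levy and Y. Goldberg, "Neural word embedding as implicit matrix factorization," *NeurIPS*, 2014.

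[5] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," *WSDM*, 2018.

[6] A. Barot, S. Bhamidi and S. Dhara, "Community detection using low-dimensional network embedding algorithms," arXiv:2111.05267.

[7] A. Davison, S. C. Morgan and O. G. Ward, "Community detection guarantees using embeddings learned by node2vec," *NeurIPS*, 2024.

[8] C. Harker and A. Bhaskara, "Convergence guarantees for the DeepWalk embedding on block models," *ICML*, 2024.

[9] S. Kojaku, F. Radicchi, Y.-Y. Ahn and S. Fortunato, "Network community detection via neural embeddings," arXiv:2306.13400.

[10] E. Abbe, J. Fan, K. Wang and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.* 48, 2020.

[11] L. Lei, "Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices," arXiv:1909.04798.

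[12] S. Deng, S. Ling and T. Strohmer, "Strong consistency, graph Laplacians, and the stochastic block model," arXiv:2004.09780.

[13] A. Y. Zhang, "Fundamental limits of spectral clustering in stochastic block models," arXiv:2301.09289.

[14] E. Abbe, E. Boix, P. Ralli and C. Sandon, "Graph powering and spectral robustness," arXiv:1809.04818.

[15] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.* 16, 2011.

[16] D. Paulin, L. Mackey and J. A. Tropp, "Efron–Stein inequalities for random matrices," *Ann. Probab.* 44, 2016.

[17] L. Warnke, "On the method of typical bounded differences," *Combin. Probab. Comput.* 25, 2016.

[18] E. Abbe, A. S. Bandeira and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inform. Theory* 62, 2016.

[19] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," *FOCS*, 2015.

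[20] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.* 43, 2015.

## Appendix A. Proofs of the concentration bounds

Write $X=M/s_n$, $\bar X=\bar M/s_n$, $\tilde A=A/\Delta$ and $\ell=\ell_n$.

Call a graph *tame* if all its degrees lie in $[\Delta/C_0,C_0\Delta]$. The deterministic estimates below hold for every fixed $C_0$, which we enlarge by a constant factor when edges are added or removed. By Chernoff's inequality we can choose $C_0$ in terms of $B$, and then $C_1$, so that $\Delta\ge C_1\log n$ implies
$$
\mathbb P(A\text{ is not tame})\le n^{-30L}.
$$

### A.1 Preliminary estimates

On any graph, every walk has probability at least $cn^{-L}$, so nonzero entries of $R$ lie in $[cn^{-L},Cn^L]$. Since $s_n\ge c\min(n,\Delta^T)\ge c\log n$, we always have
$$
|M_{ij}|\le C\log n,\qquad |X_{ij}|\le C.\tag{A.1}
$$

On a tame graph, every walk has $W(\omega)\asymp w_*:=1/(n\Delta^{L-1})$. Consequently
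$$
S_i\asymp\frac1n,\qquad R_{ij}\asymp\sum_{t=t_L}^T\frac{(A^t)_{ij}}{\mu_t},\qquad R_{ij}\in\{0\}\cup[c/\mu,\infty).\tag{A.2}
$$

**Lemma A1.** *If $m_T=\infty$, then $\mathbb P\{(A^T)_{ij}<c\mu\}\le Ce^{-c\min(\Delta,\mu)}$ for all $i,j$.*

*Proof.* Here $T\ge2$. If $T=2$ and $i=j$, the entry is a degree and Chernoff's inequality applies. Otherwise, by monotonicity, assume that all edge probabilities equal $\rho_n\min_{ab}B_{ab}$. Split $[n]\setminus\{i,j\}$ into layers $V_1,\dots,V_{T-1}$ of size at least $n/T$.

We construct sets $G_t\subset V_t$ with $|G_t|\ge c\min(n,\Delta^t)$. Each vertex of $G_t$ will be reached from $i$ by at least $c\max(1,\mu_t)$ paths through the successive layers. Start with $G_0=\{i\}$.

Given $G_t$, the vertices of $V_{t+1}$ have independent binomial numbers of neighbors in $G_t$, with mean $\lambda\ge c\min(\Delta,\mu_{t+1})$. Let $G_{t+1}$ contain those with at least $\max(1,\lambda/2)$ such neighbors. By the Paley–Zygmund inequality, each vertex qualifies with probability at least $c\min(1,\lambda)$. So $G_{t+1}$ has the required size, except with probability $e^{-c\Delta}$. The path count follows from
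$$
\max(1,\mu_t)\,\max\{1,\min(\Delta,\mu_{t+1})\}=\max(1,\mu_{t+1}).
$$

Finally, $j$ has at least $c\min(\Delta,\mu)$ neighbors in $G_{T-1}$, except with probability $e^{-c\min(\Delta,\mu)}$. The same identity gives $c\mu$ walks. ∎

**Reduction to $\epsilon>0$.** Suppose that $\epsilon=0$, and let $c_*$ be a small constant. Put $\epsilon_n=c_*/\mu$ if $\ell_n\ne1$, and $\epsilon_n=c_*$ otherwise.

If $m_T<\infty$ or $\ell_n\ne1$, then (A.2) shows that $f_0$ and $f_{\epsilon_n}$ give the same matrix on every tame graph. In the remaining case, Lemma A1 shows that they give the same matrix with probability $1-O(n^{-30})$, provided $C_2$ is large. Both versions satisfy (A.1), so their expectations differ negligibly. We may therefore use $f_{\epsilon_n}$ in proving Theorems 1, 3 and 4.

For $\epsilon>0$ we have $(1+x)|f_\epsilon'(x)|\le(1+1/\epsilon)\max\{1,|\log(\epsilon/\kappa)|\}$. Hence the function $f$ in use satisfies
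$$
|f(x)-f(y)|\le C\ell\,|\log(1+x)-\log(1+y)|.\tag{A.3}
$$

By concavity, the Lipschitz constant of $\log(1+x)$ on $\{0\}\cup[c/\mu,\infty)$ is at most $(\mu/c)\log(1+c/\mu)\le Cs_n/n$. For any two tame graphs, this gives
$$
|X_{ij}-X'_{ij}|\le\frac{C\ell}n|R_{ij}-R'_{ij}|,\qquad |X_{ij}|\le C\ell\sum_{t=1}^T(\tilde A^t)_{ij}\le\frac{C\ell}\Delta.\tag{A.4}
$$

### A.2 The effect of one edge

Define $h(A)=n^{-1}\mathbf 1\mathbf 1^\top+\sum_{t=0}^{2L}\tilde A^t$. This matrix is symmetric, nonnegative and entrywise increasing in $A$. Its row sums are bounded if all degrees are $O(\Delta)$.

**Lemma A2.** *Let $A$ and $A'$ be tame, where $A'$ is obtained from $A$ by adding the edge $\{x,y\}$. Then for every $i$,*
$$
\sum_j|X_{ij}-X'_{ij}|\le\frac{C\ell}\Delta\big\{h(A)_{ix}+h(A)_{iy}\big\}.
$$

*Proof.* Put $g=\sum_{t=0}^L(A'/\Delta)^t$ and $\psi_i=\sum_j|S_{ij}-S'_{ij}|$.

**Step 1 (Bounding $\psi_i$).** Fix a position $k$. Divide the walks of $A'$ with $v_k=i$ into three classes.

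*Class 1: $x$ and $y$ occur one or two steps apart.* Here $|W-W'|\le Cw_*$. Generate the walk outward from position $k$. The segment from $i$ to the nearer of the two occurrences is counted by an entry of a power of $A'$. The step into the other occurrence is forced, and every remaining step has at most $C\Delta$ choices. So this class has at most $C\Delta^{L-2}(g_{ix}+g_{iy})$ walks.

*Class 2: all other walks that visit $x$ or $y$.* These are walks of both graphs, with the same factors $\alpha$. Both $|A|$ and each $z(u,v)$ change by $O(1)$, so $|W-W'|\le Cw_*/\Delta$. There are at most $C\Delta^{L-1}(g_{ix}+g_{iy})$ such walks.

*Class 3: walks that avoid $x$ and $y$.* Only $|A|$ changes, so $|W-W'|\le Cw_*/(n\Delta)$. There are at most $C\Delta^{L-1}$ such walks.

Summing over the classes and averaging over $\mathcal I$ gives
$$
n\psi_i\le\frac C\Delta\Big(g_{ix}+g_{iy}+\frac1n\Big).
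$$

**Step 2 (Passing to $X$).** All marginals $S_i,S_i'$ are of order $1/n$, so
$$
|R_{ij}-R'_{ij}|\le Cn^2|S_{ij}-S'_{ij}|+CnR_{ij}(\psi_i+\psi_j).\tag{A.5}
$$
Sum over $j$ and use (A.4), together with $R_{ij}\le Cng_{ij}$ and the entrywise bound $g^2\le Ch(A')$. This proves the claim with $h(A')$ in place of $h(A)$.

A walk from $i$ to $x$ or $y$ does not use the new edge before its first visit to $\{x,y\}$. Each later step has at most $C\Delta$ choices. Splitting at that visit gives $h(A')_{ix}+h(A')_{iy}\le C\{h(A)_{ix}+h(A)_{iy}\}$. ∎

### A.3 Proof of Theorem 1

We use the matrix Freedman inequality of Oliveira and Tropp [15, Theorem 1.2]. If $\xi_k$ are symmetric $n\times n$ martingale differences with $\|\xi_k\|\le b$, then
$$
\mathbb P\Big\{\Big\|\sum_k\xi_k\Big\|\ge u,\ \Big\|\sum_k\mathbb E_{k-1}\xi_k^2\Big\|\le v\Big\}\le2n\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
$$

**Step 1 (Martingale differences).** Enumerate the pairs of vertices as $e_1,e_2,\dots$, and let $A^\circ$ be an independent copy of $A$. Let $A^{[k]}$ agree with $A$ on the first $k-1$ pairs and with $A^\circ$ elsewhere. These hybrids include $A$ and $A^\circ$, and each has the law of $A$. Let $\partial_eX$ be the value of $X$ with $e$ present minus its value with $e$ absent. The Doob decomposition is
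$$
X-\mathbb EX=\sum_k(a_{e_k}-P_{e_k})H_k,\qquad H_k=\mathbb E\big[\partial_{e_k}X(A^{[k]})\mid A\big],
$$
and $H_k$ depends only on the first $k-1$ pairs.

**Step 2 (Row sums of $H_k$).** Let $\mathcal B$ be the event that some hybrid is not tame, so $\mathbb P(\mathcal B)\le n^{-28}$. By Markov's inequality, the event $\mathcal G=\{\mathbb P(\mathcal B\mid A)\le n^{-8}\}$ has probability at least $1-n^{-20}$. With $A\vee A^\circ$ the union of the two graphs, put
$$
\bar h=n^{-1}\mathbf 1\mathbf 1^\top+\mathbb E\big[h(A\vee A^\circ)1_{\mathcal B^c}\mid A\big].
$$
This matrix has bounded row sums and does not depend on $k$.

Let $r_k(i)=\sum_j|(H_k)_{ij}|$ and $e_k=\{x,y\}$. Apply Lemma A2 off $\mathcal B$ and (A.1) on $\mathcal B$. On $\mathcal G$ we obtain $r_k(i)\le C\ell\Delta^{-1}(\bar h_{ix}+\bar h_{iy})$. Hence
$$
\max_{k,i}r_k(i)\le\frac{C\ell}\Delta,\qquad \max_i\sum_kP_{e_k}r_k(i)\le C\ell.\tag{A.6}
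$$

**Step 3 (Concentration).** The spectral norm of a symmetric matrix is at most its largest absolute row sum. So on $\mathcal G$, $\|H_k\|\le C\ell/\Delta$ and
$$
\Big\|\sum_kP_{e_k}(1-P_{e_k})H_k^2\Big\|\le\max_i\sum_kP_{e_k}r_k(i)\|H_k\|_\infty\le\frac{C\ell^2}\Delta .
$$
Replace $H_k$ by zero whenever it violates the first bound in (A.6). This modification is predictable and changes nothing on $\mathcal G$. Freedman's inequality gives $\|X-\mathbb EX\|\le C\ell\sqrt{\log n/\Delta}$ with probability $1-O(n^{-10})$.

On $\mathcal G$, the scalar martingale for $((X-\mathbb EX)Z)_{ia}$ has increments bounded by $r_k(i)$. Its predictable variation is at most $\sum_kP_{e_k}r_k(i)^2\le C\ell^2/\Delta$. The scalar Freedman inequality and a union bound give the bound in $\|\cdot\|_{\max}$. Orthogonality of the increments gives the second moment, since the contribution of $\mathcal G^c$ is negligible by (A.1).

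Finally, $\mathbb EX-\bar X$ is diagonal, and its entries are $O(\ell/\Delta)$ by (A.4). ∎

## Appendix B. Proofs for the limiting matrix

### B.1 Proof of Theorem 2(i)

Let $\Psi_i$ be the number of paths of length $T$ from $i$ whose endpoint is joined to $i$ by a different path of length at most $T$.

**Lemma B1.** *If $m_T=0$, then uniformly over tame graphs and vertices $i$,*
$$
\sum_j|X_{ij}-(\tilde A^T)_{ij}|\le o(1)+C\Psi_i/\Delta^T.
$$

*Proof.* Here $\ell=1$ and $s_n=\Delta^T\log(1+1/\mu)$. Consider the walks from $i$ to $j$ of lengths $1,\dots,T$. If there is exactly one, and its length is $T$, then $R_{ij}\asymp1/\mu$. So $X_{ij}=(1+o(1))\Delta^{-T}$, and such $j$ contribute $o(1)$ in total.

For all other $j$, we use (A.2), (A.3) and the subadditivity of $\log(1+x)$:
$$
|X_{ij}|\le\frac C{s_n}\sum_{t=1}^T(A^t)_{ij}\log(1+C/\mu_t)\le\frac C{\Delta^T}\Big\{(A^T)_{ij}+\log\Delta\sum_{t<T}(A^t)_{ij}\Big\}.
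$$
The terms with $t<T$ sum over $j$ to $O(\Delta^{-1}\log\Delta)$. At most $C\Delta^{T-1}$ walks of length $T$ from $i$ repeat a vertex. Each remaining walk is a path whose ends are joined by another walk of length at most $T$. Erasing loops from that other walk gives a different path, so the first is counted by $\Psi_i$. ∎

Every path counted by $\Psi_i$ has a segment attached to it at both ends, with $s\le T$ new edges and $s-1$ new vertices. Therefore
$$
\mathbb E\Psi_i\le C\Delta^T\sum_{s=1}^Tn^{s-1}\rho_n^s=o(\Delta^T).
$$
For $\tau(i)=a$, counting paths by their labels gives $\mathbb E\sum_{\tau(j)=b}(\tilde A^T)_{ij}\to\pi_b\,[B(\Pi B)^{T-1}]_{ab}$. Graphs that are not tame contribute negligibly. Lemma B1 now proves part (i). ∎

### B.2 Proof of Theorem 2(ii)

Here $\Delta\ge cn^{1/T}$. With probability tending to one, every vertex $u$ has degree $(1+o(1))\Delta\delta_{\tau(u)}$, uniformly in $u$, and $|A|=(1+o(1))n\Delta\bar\delta$. Fix $i\ne j$ with labels $a,b$. We first show that $R_{ij}$ converges in distribution to $Y_{ab}$.

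**Step 1 (Sparse regime, $m_1=0$).** With probability tending to one, any two vertices have $O(\Delta\rho_n+\log n)=o(\Delta)$ common neighbors. Each node2vec step is then within $o(1)$ in total variation of a simple random walk step. By (A.5), the matrix $R^0$ for $p=q=1$ satisfies $\sum_{uv}|R_{uv}-R^0_{uv}|=o(n^2)$.

In (2.1), walks that repeat a vertex contribute $O(n^2/\Delta)$ to the sum of all entries. Let $N_{\mathbf c}(i,j)$ count the paths from $i$ to $j$ with label sequence $\mathbf c$. Exchangeability within blocks now gives
$$
R_{ij}-\sum_{t=t_L}^T\frac{w_t\bar\delta}{\mu_t}\sum_{\mathbf c:\,c_0=a,\,c_t=b}\frac{N_{\mathbf c}(i,j)}{\delta_{c_0}\cdots\delta_{c_t}}\longrightarrow0\quad\text{in probability}.\tag{B.1}
$$

We have $\mathbb EN_{\mathbf c}(i,j)=(1+o(1))\mu_t\nu(\mathbf c)$. So for $m_t=0$ these counts vanish with probability tending to one.

For $m_t>0$, which forces $t\ge2$, we use the method of moments. Take $k$ distinct paths of length $t$ from $i$ to $j$, and add them one at a time. A path that adds $s$ new edges and $s-r$ new vertices contributes a factor $O(\Delta^s/n^r)$ to the expected count. Here $r$ is the number of new segments, and the factor is always $O(\max(1,\mu_t))$.

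Consider the first path that shares an interior vertex with an earlier one. It has $r\ge1$, because a union of internally disjoint paths from $i$ to $j$ contains no further such path. It also has $s<t$ or $r\ge2$. Its factor is therefore $O(\mu_t/\Delta)$. Thus tuples that are not internally disjoint contribute $O(\max(1,\mu_t)^k/\Delta)$.

If $m_t<\infty$, the joint factorial moments converge to those of independent Poisson variables. If $m_t=\infty$, the case $k=2$ gives $N_{\mathbf c}(i,j)/\mu_t\to\nu(\mathbf c)$ in probability. The claim follows from (B.1) and the identity
$$
\bar\delta\sum_{\mathbf c:\,c_0=a,\,c_t=b}\frac{\nu(\mathbf c)}{\delta_{c_0}\cdots\delta_{c_t}}=\frac{(Q^t)_{ab}}{\sigma_b}.
$$

**Step 2 (Dense regime, $m_1>0$).** Put $\bar\alpha_{ac}=m_1B_{ac}+(1-m_1B_{ac})/q$. Define a second-order chain of labels $b_1,\dots,b_L$ by
$$
\mathbb P(b_1=a,b_2=b)\propto\pi_a\pi_bB_{ab},\qquad \mathbb P(b_{k+1}=c\mid b_{k-1}=a,b_k=b)\propto\pi_cB_{bc}\bar\alpha_{ac}.
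$$
Let
$$
\Gamma^{(t)}_{ab}=\frac1{|\mathcal I|}\sum_{|k-k'|=t}\mathbb P(b_k=a,b_{k'}=b),\qquad \Gamma_a=\sum_{t=t_L}^T\sum_b\Gamma^{(t)}_{ab}.
$$
With $\xi$ a Bernoulli variable of mean $m_1B_{ab}$, define
$$
Y_{ab}=\sum_{t=t_L}^T\frac{\Gamma^{(t)}_{ab}}{\Gamma_a\Gamma_b}\chi_t,\qquad \chi_1=\frac{\xi}{m_1B_{ab}},\quad \chi_2=\frac{\xi+(1-\xi)/q}{\bar\alpha_{ab}},\quad \chi_t=1\ \ (t\ge3).\tag{B.2}
$$

By Hoeffding's inequality, with probability tending to one,
$$
z(u,v)=(1+o(1))\Delta\sum_c\pi_cB_{\tau(v)c}\bar\alpha_{\tau(u)c}
$$
uniformly over $u\ne v$. Substitute this estimate and the one for $|A|$ into $W$. Up to a factor $1+o(1)$, the quantity $n^2W(v_k=i,v_{k'}=j)$ becomes an average over the other $L-2$ vertices of a bounded function of the edges among $v_1,\dots,v_L$.

Given $a_{ij}$, two terms of this average are independent unless they share a vertex other than $i,j$. So the conditional variance is $O(1/n)$. For distinct vertices, the factors $a_{v_sv_{s+1}}$ and $\alpha(v_{s-1},v_{s+1})$ involve distinct pairs. The conditional mean therefore tends to
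$$
\chi_{|k-k'|}\,\frac{\mathbb P(b_k=a,b_{k'}=b)}{\pi_a\pi_b},\qquad\text{with }\xi=a_{ij}.
$$
The same argument gives $nS_i\to\Gamma_a/\pi_a$ in probability. This proves the claim.

**Step 3 (Expectations).** For fixed $\epsilon>0$, the function $f_\epsilon$ is continuous and $f_\epsilon(x)^2\le Cx$. By (A.2) and exchangeability, $\mathbb E[R_{ij}1_{\rm tame}]\le C$. Together with (A.1), this makes $f_\epsilon(R_{ij})$ uniformly integrable, so $\mathbb Ef_\epsilon(R_{ij})\to\mathbb Ef_\epsilon(Y_{ab})$.

For $\epsilon=0$, compare $f_0$ with $f_{c_*}$. By (A.2) and Lemma A1, $Y_{ab}$ lies almost surely in $\{0\}\cup[c_*,\infty)$, where the two functions agree. If $m_T<\infty$, they also agree at $R_{ij}$ on tame graphs. If $m_T=\infty$, then
$$
\mathbb E|f_0(R_{ij})-f_{c_*}(R_{ij})|\le o(1)+C(\log\mu)\,e^{-c\min(\Delta,\mu)}\to0.\qquad∎
$$

### B.3 Proof of Proposition 1

(a) We have $\Xi=\Pi^{-1/2}\tilde B^{\,T}\Pi^{-1/2}$, where $\tilde B^{\,T}$ is the $T$th power of a symmetric matrix. So $\Xi$ and $B$ have the same kernel. Two rows of a symmetric matrix agree exactly when the difference of the corresponding coordinate vectors lies in its kernel.

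(b) Here $Y_{ab}=\varphi(Q)_{ab}/\sigma_b$, where $\varphi(x)=\sum_{t=t_*}^Tw_tx^t$ and $t_*$ is the least $t\ge t_L$ with $m_t=\infty$. In the dense case this follows from (B.2) with $q=1$.

The $w_t$ are positive and strictly decreasing. For $-1\le x<0$, the sum $\varphi(x)$ alternates with strictly decreasing terms, so $\varphi$ has no zero in $[-1,1]\setminus\{0\}$. The matrix $Q$ is diagonalizable with spectrum in $[-1,1]$. Hence $\varphi(Q)$ and $Q$ have the same left kernel. As the logarithm is injective, two rows of $\Xi$ agree exactly when those of $Q$ do. This means that the corresponding rows of $B$ are proportional.

(c) Write $m=m_s$. Each entry of $\Xi$ is real analytic in $m$. For $s=1$ this is clear from (B.2), which gives a sum of two terms built from rational functions and their logarithms. For $s\ge2$,
$$
\mathbb Ef_0(Y_{ab})=\sum_{\mathbf k}\prod_{\mathbf c}\frac{e^{-m\nu(\mathbf c)}(m\nu(\mathbf c))^{k_{\mathbf c}}}{k_{\mathbf c}!}\;f_0\Big(y_0+\frac{y_{\mathbf k}}m\Big).
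$$
Here $y_0\ge0$ collects the lengths $t>s$, and $y_{\mathbf k}$ is linear in $\mathbf k$ with positive coefficients. The series converges locally uniformly on $\operatorname{Re}m>0$.

Let $m\downarrow0$. If $s<T$, the terms with $\mathbf k\ne0$, or with $\xi=1$, contribute $O(m\log(1/m))$. So $\Xi$ tends to a matrix of the form in (b).

If $s=T$, the term with $\mathbf k=0$, or $\xi=0$, vanishes. The terms with exactly one path dominate, and they give $(1+o(1))\,m\log(1/m)\sum_{\mathbf c}\nu(\mathbf c)$. So $\Xi$ tends to the matrix in (a).

In both cases the limit has distinct rows. The squared distance between two rows of $\Xi$ is thus an analytic function that is not identically zero, and its zeros are isolated. ∎

## Appendix C. Proofs of the row-wise bound and exact recovery

### C.1 Two lemmas

Let $g\in[0,\infty)^n$ be independent of row $i$ of $A$, and let $\theta\ge1$. Conditionally on $g\neq0$,
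$$
\mathbb E\exp\Big(\theta\sum_ja_{ij}g_j/\|g\|_\infty\Big)\le\exp\Big(e^\theta\sum_jP_{ij}g_j/\|g\|_\infty\Big).
$$
So with probability at least $1-n^{-10}$,
$$
(\tilde Ag)_i\le C\Big(\frac{e^\theta\|g\|_2}{\sqrt n}+\frac{\log n}{\theta\Delta}\|g\|_\infty\Big).\tag{C.1}
$$

Let $A^{(i)}$ be obtained by independently resampling all pairs that contain $i$. It has the law of $A$ and is independent of row $i$ of $A$. A superscript $(i)$ marks quantities computed from it.

**Lemma C1.** *Let $X_*=n^{-1}Z\Xi_n^*Z^\top$, where $\Xi_n^*$ is deterministic, symmetric and converges to a matrix of rank $d\ge1$. Let $U$ and $\Lambda$ contain its $d$ leading eigenvectors and eigenvalues. For deterministic $\eta>0$ and $\theta\ge1$, suppose that*
$$
\zeta:=\ell e^\theta\eta+\ell^2\Big(\frac{\log n}{\theta\Delta}+\frac1{\sqrt\Delta}\Big)
$$
*is at most a small constant. Let $\mathcal E$ be the event that $A$ and all $A^{(i)}$ are tame, and that $X$ and all $X^{(i)}$ are within $\eta$ of $X_*$ in spectral norm. On $\mathcal E$, outside an event of probability $n^{-9}$, some $O\in\mathbb O_d$ satisfies*
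$$
\|\hat UO-U\|_F\le C\eta,\qquad \|\hat UO-XU\Lambda^{-1}\|_{2\to\infty}\le C\zeta\,\|XU\Lambda^{-1}\|_{2\to\infty}.
$$

*Proof.* The $d$ leading eigenvalues of $X_*$ have magnitude of order one, and the others tend to zero. The columns of $U$ are constant on blocks, so $\|U\|_{2\to\infty}\le C/\sqrt n$. Put
$$
u_*=\|\hat U\|_{2\to\infty}\ge n^{-1/2},\qquad E=\hat U\hat U^\top U-U.
$$
Then $\|E\|_{2\to\infty}\le Cu_*$, and the Davis–Kahan theorem gives $\|E\|_F,\|E^{(i)}\|_F\le C\eta$.

Pass from $A$ to $A^{(i)}$ by first adding and then deleting $O(\Delta)$ edges. All intermediate graphs are tame. By Lemma A2, each step changes the entries of $X$ by at most $C\ell/\Delta$ in total. Hence $\sum_{jk}|X_{jk}-X^{(i)}_{jk}|\le C\ell$. The residual form of the Davis–Kahan theorem gives
$$
\|E-E^{(i)}\|_F\le C\|(X-X^{(i)})\hat U\|_F\le C\ell u_*.
$$
In particular, $\|E^{(i)}\|_{2\to\infty}\le C\ell u_*$.

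Apply (C.1) to the row norms $g_j=\|E^{(i)}_j\|$, and the Cauchy–Schwarz inequality to $E-E^{(i)}$. Simultaneously for all $i$,
$$
\frac1\Delta\sum_ja_{ij}\|E_j\|\le C\Big(\frac{e^\theta\eta}{\sqrt n}+\frac{\ell u_*\log n}{\theta\Delta}+\frac{\ell u_*}{\sqrt\Delta}\Big)\le\frac{C\zeta u_*}\ell .
$$
The second bound in (A.4) and $\|\tilde A\|_\infty\le C$ now give $\|XE\|_{2\to\infty}\le C\zeta u_*$.

Since $X$ commutes with $\hat U\hat U^\top$,
$$
\hat U\hat U^\top U-XU\Lambda^{-1}=\big\{XE-\hat U\hat U^\top(X-X_*)U\big\}\Lambda^{-1}.
$$
Let $O$ be the orthogonal polar factor of $\hat U^\top U$, so that $\|O-\hat U^\top U\|\le C\eta$. This gives the Frobenius bound, and also
$$
\|\hat UO-XU\Lambda^{-1}\|_{2\to\infty}\le C\zeta u_*.
$$
For small $\zeta$, the last inequality implies $u_*\le2\|XU\Lambda^{-1}\|_{2\to\infty}$. ∎

**Lemma C2.** *Let $u_1,\dots,u_K$ have pairwise distances at least $c$, and suppose that $\sum_i\|y_i-u_{\tau(i)}\|^2\le n\eta^2$ with $\eta$ small. Then the centers obtained by clustering the $y_i$ can be labeled so that $\|\hat u_a-u_a\|\le C\eta$ for all $a$.*

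*Proof.* Let $r=2$ for $K$-means and $r=1$ for $K$-medians. The centers $u_a$ have cost at most $n\eta^r$, so the chosen centers have cost at most $Cn\eta^r$. By the triangle inequality, $\sum_an_a\min_b\|u_a-\hat u_b\|^r\le Cn\eta^r$. Each $u_a$ is thus within $C\eta$ of a center. These centers are distinct when $\eta$ is small. ∎

### C.2 Proof of Theorem 3

Put $\gamma_n=\sqrt{\log n/\Delta}$. Apply Lemma C1 with $X_*=\bar X$, $\theta=1$ and $\eta=C\ell\gamma_n$. Theorem 2 gives the required convergence, and Theorem 1 gives $\mathbb P(\mathcal E)=1-O(n^{-9})$.

We have $\zeta\le C\ell^2\gamma_n$. When $\ell=1$, this is as small as we wish for large $C_1$. When $\ell\ne1$, it tends to zero because $\Delta\ge n^{1/T}$.

Write $U=ZV$ with $\|V\|\le C/\sqrt n$. Since $XU\Lambda^{-1}-U=(X-\bar X)ZV\Lambda^{-1}$, Theorem 1 bounds its rows by $C\ell\gamma_n/\sqrt n$. Lemma C1 then gives
$$
\|\hat UO-U\|_{2\to\infty}\le C\ell^2\gamma_n/\sqrt n,
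$$
which is the stated row-wise bound.

On $\mathcal E$, the Davis–Kahan theorem also gives
$$
\min_O\|\hat UO-U\|_F^2\le C\|(X-\bar X)U\|_F^2\le\frac Cn\|(X-\bar X)Z\|_F^2.
$$
Off $\mathcal E$ the left side is at most $4d$. The second moment in Theorem 1 yields the Frobenius bound.

Suppose that $\Xi$ has distinct rows. Rows of $\bar X$ from different blocks are then at distance at least $c/\sqrt n$. The rows of $\bar X-U\Lambda U^\top$ have norm $o(n^{-1/2})$, because this matrix is constant on blocks and has spectral norm $o(1)$. So the block values $u_1,\dots,u_K$ of $\sqrt n\,U$ are separated by a constant. By Lemma C2 and the row-wise bound, every row of $\sqrt n\,\hat UO$ is nearest to the center of its own block. ∎

## Appendix D. Proofs under the logarithmic regime

### D.1 Proof of Theorem 4

Here $\Delta=\log n$, $m_T=0$ and $\ell=1$.

**Step 1 (Approximating $X$).** Since $\min_a\delta_a>1$, Chernoff's inequality gives a constant $C_0$ such that a given degree falls outside $[\Delta/C_0,C_0\Delta]$ with probability at most $n^{-1-c}$. Apply this to the degree of each $i$ in $A$ and in $A^{(i)}$. The other degrees of $A^{(i)}$ differ from those of $A$ by at most one. So all $n+1$ graphs are tame with probability $1-o(1)$.

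Consider the subgraph induced by a ball of radius $T$, with a breadth-first spanning tree. Suppose that it has three edges outside the tree. Together with the tree paths to their ends, they form a subgraph with $k\le6T+1$ vertices and $k+2$ edges. The expected number of such subgraphs in the whole graph is $O(\Delta^{6T+3}/n^2)$.

If there are none, the cycles in each ball involve at most $4T+1$ vertices. Every path counted by $\Psi_i$ has an edge on such a cycle, and so has one of these vertices in a position other than the first. Hence $\Psi_i\le C\Delta^{T-1}$ for all $i$. Lemma B1 gives
$$
\|X-\tilde A^T\|_\infty=o(1).\tag{D.1}
$$

We also use [20, Theorem 5.2]. For independent edges with $n\max_{ij}P_{ij}\le D$ and $D\ge c\log n$, it gives $\|A-\mathbb EA\|\le C_r\sqrt D$ with probability at least $1-n^{-r}$, for any fixed $r>0$. Thus $\|A-P\|\le C\sqrt\Delta$ with probability at least $1-n^{-3}$.

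By a union bound, these conclusions hold for $A$ and all $A^{(i)}$ with probability $1-o(1)$. Put $X_*=(P/\Delta)^T$ and write $P/\Delta=U\Theta U^\top$, with $\Theta$ diagonal and invertible of size $d$. Lemma C1 applies with a deterministic $\eta\to0$ and $\theta=\frac12\log(1/\eta)$, for which $\zeta\to0$. With (D.1), it gives
$$
\|\hat UO-U\|_F=o(1),\qquad \|\hat UO-\tilde A^TU\Theta^{-T}\|_{2\to\infty}=o(n^{-1/2}).\tag{D.2}
$$

**Step 2 (Reducing to one step).** Let $F=(A-P)U/\Delta$ and $g_j=\|F^{(i)}_j\|$. Then $\|g\|_2\le C/\sqrt\Delta$ and $\|g\|_\infty\le C/\sqrt n$. Also $\|F_j-F_j^{(i)}\|\le C/(\Delta\sqrt n)$ for $j\ne i$. Applying (C.1) with $\theta=\frac14\log\Delta$ gives $\|\tilde AF\|_{2\to\infty}=o(n^{-1/2})$.

Now use $\tilde A^{t+1}U=\tilde A^tU\Theta+\tilde A^tF$ for $1\le t<T$. Then (D.2) becomes
$$
\|\hat UO-\tilde AU\Theta^{-1}\|_{2\to\infty}=o(n^{-1/2}).
$$

Let $x_i\in\mathbb R^K$ list the numbers of neighbors of $i$ in the $K$ blocks, divided by $\Delta$. Put $\Pi_n=\operatorname{diag}(n_a/n)$. Then $U=n^{-1/2}Z\Pi_n^{-1/2}V$, where $\Pi_n^{1/2}B\Pi_n^{1/2}=V\Theta V^\top$ and $V$ has orthonormal columns.

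Row $i$ of $\sqrt n\,\tilde AU\Theta^{-1}$ is $x_i^\top\Pi_n^{-1/2}V\Theta^{-1}$. The block value $u_a$ of $\sqrt n\,U$ is the same expression with $x_i$ replaced by column $a$ of $\Pi_nB$. The rank of $\Pi_n^{1/2}B\Pi_n^{1/2}$ is constant, so its pseudoinverse tends to $\tilde B^+$.

It follows that $\|u_a-u_b\|\to\|\bar x_a-\bar x_b\|_*$. This is positive for $a\ne b$, because $B$ has distinct rows. By Lemma C2, uniformly in $i$ and $a$,
$$
\|\sqrt n\,(\hat UO)_i-\hat u_a\|=\|x_i-\bar x_a\|_*+o(1).\tag{D.3}
$$

**Step 3 (Large deviations).** The coordinates of $\Delta x_i$ are independent binomial variables. By Stirling's formula, for $\tau(i)=a$,
$$
\mathbb P(x_i=x)=n^{-I_a(x)+o(1)},\tag{D.4}
$$
uniformly over bounded $x\ge0$ such that $\Delta x$ has integer entries.

Suppose that $J>1$. By compactness there is $\gamma>0$ such that $I_a(x)\ge1+\gamma$ whenever $x\in[0,C_0]^K$, $b\neq a$ and $\|x-\bar x_b\|_*\le\|x-\bar x_a\|_*+\gamma$. There are $O(\log^Kn)$ possible values of $x$. A union bound shows that, with probability $1-o(1)$, no vertex of any block $a$ takes such a value. By (D.3), every vertex is then assigned correctly.

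Suppose that $J<1$. Choose $a\ne b$ and $x\ge0$ with $I_a(x)<1$ and $\|x-\bar x_b\|_*\le\|x-\bar x_a\|_*$. The difference of the squared distances is affine in $x$. Moving $x$ slightly toward $\bar x_b$ therefore makes the second inequality strict while preserving the first.

Take a set of $\lfloor n/\log^2n\rfloor$ vertices in block $a$. Their vectors of neighbor counts outside this set are independent. As in (D.4), each equals $\lfloor\Delta x\rfloor$ with probability $n^{-I_a(x)+o(1)}$. So with probability $1-o(1)$ one of them does. The first such vertex has no neighbor inside the set with probability $1-O(1/\log n)$.

By (D.3), this vertex is not assigned to $\hat u_a$. By (D.2) and Lemma C2, all but $o(n)$ vertices of block $a$ are assigned to $\hat u_a$. Hence exact recovery fails. ∎

### D.2 Proof of Corollary 1

Here $\|x\|_*$ is proportional to $\|B^{-1}x\|$, and $B^{-1}\bar x_a$ is $1/K$ times the $a$th coordinate vector. Also
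$$
(B^{-1}x)_a-(B^{-1}x)_b=\frac{x_a-x_b}{b_{\rm in}-b_{\rm out}}.
$$
So the constraint defining $J$ is $(b_{\rm in}-b_{\rm out})(x_a-x_b)\le0$.

By convexity, the minimum of $I_a$ lies on the boundary $x_a=x_b$. It is attained at $x_a=x_b=\sqrt{b_{\rm in}b_{\rm out}}/K$, with the other coordinates at their means. Thus
$$
J=\frac{\big(\sqrt{b_{\rm in}}-\sqrt{b_{\rm out}}\big)^2}K.
$$
Finally, $\delta_a\ge(b_{\rm in}+b_{\rm out})/K>J>1$, so Theorem 4 applies. ∎
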